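# Lipschitz continuous dynamic programming with discount: random interiority and rough noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconcave discounted dynamic programs with Lipschitz data, Markov shocks in a compact set, and additive noise with an arbitrary compactly supported law $\mu$. Maroto and Moran obtained Lipschitz regularity of the value function from the hypothesis that optimal plans surely become interior within a bounded time. We replace this by a weaker condition on a positive operator. On compact sets that trap the constrained optimal choices, the condition gives Lipschitz continuity in the endogenous state. Joint Lipschitz continuity follows for i.i.d. shocks, or on invariant sets under a bound on the shock transition.

For compact state spaces, and under that bound, we find the exact threshold. Let the constraints have Lipschitz constant $K$ and bind with conditional probability at most $q$. Then the value function is Lipschitz in every such problem if and only if $\beta Kq\,\kappa(\mu)<1$. Here $\beta$ is the discount factor, and $\kappa(\mu)\in[0,1]$ is a geometric constant that vanishes exactly when $\mu$ has a density.

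**Keywords:** Dynamic programming; nonconcavities; Lipschitz value function; boundary solutions; decomposability bundle.

## 1 Introduction

This paper asks how much interiority, and how much noise, a nonconcave dynamic program needs in order to have a Lipschitz value function.

The classical theory obtains regularity from concavity [15], which can also deal with boundary solutions [14]. Without concavity, a displacement of the state may be multiplied in each period by the Lipschitz constant $K$ of the constraints. The usual estimates therefore require a condition of the type $\beta K<1$, with $\beta$ the discount factor [10]. Otherwise one can expect only Hölder continuity [9]. Renewable resources with increasing returns or depensatory growth are natural examples of this difficulty.

Maroto and Moran observed that an interior choice erases the displacement. They treated always interior plans in [11]. The main result of [12], Theorem 8, treats plans that reach an interior choice within a bounded number of periods, whatever the shocks. This hypothesis fails if an adverse shock can keep a constraint binding for arbitrarily long, however unlikely that is.

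A second source of regularity is noise. The device of moving a derivative onto a smooth shock density goes back to Blume, Easley and O'Hara [5]. More recently, Wang and Blanchet [16] obtained Lipschitz values for expanding dynamics by replacing the problem with its Wasserstein robust version. Belomestny [3] showed that atoms and continuity in total variation govern the sample complexity of planning under nonexpanding dynamics.

We keep the original optimization problem and combine interiority with noise of arbitrary compactly supported law $\mu$. The data are Lipschitz and the Markov shocks range over a compact set.

* **A weaker hypothesis (Theorem 6).** We define an operator $\mathcal L$ such that $\mathcal L^j1(s)$ measures the discounted displacement that survives $j$ optimal periods from the state $s$. On a compact trapping set, it suffices that each $s$ have some $j$ with $\mathcal L^j1(s)<1$. The value function and the value iterates are then uniformly Lipschitz in the endogenous state. The hypothesis of [12] falls under the special case $\mathcal L^j1=0$ (Corollary 7). No convexity of the sets is used.
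* **The exact threshold (Theorem 8).** Consider problems with compact state space whose constraints bind with conditional probability at most $q$, and whose shock transition satisfies a weak form of the bound in [12]. All of them have Lipschitz value functions if and only if $\beta Kq\,\kappa(\mu)<1$. In one dimension $\kappa(\mu)$ is the mass of the singular part of $\mu$. In general it is computed from the decomposability bundle of $\mu$ [1].
* **Densities (Corollary 9).** In the same class, a merely integrable noise density makes interiority unnecessary for every $K$. No other noise law does so.

For joint regularity in the state and the shock, Theorem 6 assumes i.i.d. shocks or an invariant set. Some such assumption is needed: Example 13 shows that the joint assertion of [12, Theorem 8], as stated in the version of March 27, 2006, fails without one.

Our estimates are of Doeblin–Fortet type [8]. Lemmas 1–3 are versions of known facts about tangent bundles of measures [1, 2, 6, 7]. We prove them in the form needed here, apart from one theorem of De Philippis and Rindler, which we quote.

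## 2 Preliminaries

### 2.1 The optimization problem

Let $X\subset\mathbb R^n$ be closed and $Z\subset\mathbb R^m$ compact. Put $S=X\times Z$, with distance $|s-s'|=|x-x'|+|z-z'|$. Let $\mu$ be a probability measure on $\mathbb R^n$ with compact support $\Xi$, let $Q$ be a transition function on $Z$, and let $\beta\in(0,1)$.

In the state $s=(x,z)$ the planner chooses $y\in\Gamma(s)$ and receives $R(s,y)$. The next state is $(y+\xi,\theta)$, where $\xi\sim\mu$ and $\theta\sim Q(z,\cdot)$ are independent. The Bellman operator is
$$Tv(s)=\max_{y\in\Gamma(s)}\{R(s,y)+\beta Pv(y,z)\},\qquad Pv(y,z)=\iint v(y+\xi,\theta)\,\mu(d\xi)\,Q(z,d\theta).$$
The problem of [12] is the case $\mu=\delta_0$.

We write $\Omega$ for the graph of $\Gamma$ and $U(y,r)$ for an open ball. The symbol $\|\cdot\|$ denotes the supremum norm of a function or the total variation of a measure.

### 2.2 Assumptions

The following hold throughout.

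**Assumption I.** The sets $\Gamma(s)\subset\mathbb R^n$ are nonempty and compact, and $\Gamma(s)+\Xi\subset X$. In the Hausdorff metric,
$$D_H(\Gamma(x,z),\Gamma(x',z'))\le K|x-x'|+K'|z-z'|.$$

**Assumption II.** $R$ is bounded on $\Omega$, and $|R(s,y)-R(s',y')|\le K_R(|s-s'|+|y-y'|)$.

**Assumption III.** There are $\lambda,c\ge0$ such that $\operatorname{Lip}(Qu)\le\lambda\operatorname{Lip}(u)+c\|u\|$ for every Lipschitz $u$ on $Z$. Here $Qu(z)=\int u(\theta)Q(z,d\theta)$.

The Fortet–Mourier condition of [12] implies III with $\lambda=K_Q$. We assume $\beta\lambda<1$ only where we say so.

By III, $Q$ is Feller. Hence $T$ is a $\beta$-contraction of the bounded continuous functions on $S$, and its fixed point is the value function $V$ [15]. By I–III, $T$ preserves bounded Lipschitz functions. Let $G_v(s)$ be the set of maximizers in $Tv(s)$, and put $G=G_V$. These correspondences are compact valued and upper hemicontinuous.

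We shall use the following stability property.

**(S)** Let $C\subset S$ be compact, and let $\Omega_C$ be the part of $\Omega$ over $C$. Let $N$ be an open subset of $\Omega_C$ containing the graph of $G|_C$. Then $N$ contains the graph of $G_v|_C$ whenever $\|v-V\|$ is small enough.

Indeed, the continuous function $V(s)-R(s,y)-\beta PV(y,z)$ is positive on the compact set $\Omega_C\setminus N$. It is at most $2\beta\|v-V\|$ when $y\in G_v(s)$.

### 2.3 The directions absorbed by the noise

A finite $\mathbb R^n$-valued measure $\nu$ is *normal* if there is a finite signed measure $\sigma$ with
$$\int\nabla u\cdot d\nu=\int u\,d\sigma\qquad(u\in C_c^1(\mathbb R^n)).\tag{1}$$
Cutoff functions extend (1) to the space $C_b^1$ of bounded $C^1$ functions with bounded gradient. Let $\mathcal F$ be the closure of the normal measures in total variation.

**Lemma 1.** *There is a measurable family of subspaces $E(\xi)\subset\mathbb R^n$ such that, for $\tau\in L^1(\mu;\mathbb R^n)$,*
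$$\tau\mu\in\mathcal F\iff\tau(\xi)\in E(\xi)\quad\mu\text{-a.e.}$$
*For every normal $\nu$, the density $d\nu/d\mu$ of its $\mu$-absolutely continuous part lies in $E$ $\mu$-a.e.*

**Proof.** If $\nu$ is normal and $\chi\in C_c^1$, then $\chi\nu$ is normal by the product rule. Since $C_c^1$ is dense in $L^1(|\nu|)$, the closed space $\mathcal F$ is stable under multiplication by bounded Borel functions.

Take a dense sequence $(\tau_i)$ in the closed subspace $\{\tau:\tau\mu\in\mathcal F\}$ of $L^1$, and put $E(\xi)=\operatorname{span}\{\tau_i(\xi)\}$. Every element of that subspace is an a.e. limit of a sequence of $\tau_i$'s, so it lies in $E$.

Conversely, let $\tau$ be an integrable section of $E$. On each piece of a suitable countable Borel partition, $\tau$ is a combination of finitely many $\tau_i$ with bounded Borel coefficients. Summing over the pieces gives $\tau\mu\in\mathcal F$.

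Finally, $(d\nu/d\mu)\mu$ is the restriction of $\nu$ to a Borel set, so it belongs to $\mathcal F$. ∎

The family $E$ is the decomposability bundle of Alberti and Marchese [1, Section 6], though we do not use this identification. Define
$$m(\xi,e)=\operatorname{dist}(e,E(\xi)),\qquad \kappa(\mu)=\max_{|e|=1}\int m(\xi,e)\,\mu(d\xi).\tag{2}$$
Let $\mu=\mu_a+\mu_s$ be the decomposition of $\mu$ into absolutely continuous and singular parts with respect to Lebesgue measure.

**Lemma 2.** *We have $E=\mathbb R^n$ $\mu_a$-a.e., $E\ne\mathbb R^n$ $\mu_s$-a.e., and $E=\{0\}$ at atoms. Consequently $\kappa(\mu)\le\|\mu_s\|$, with equality if $n=1$ or if $\mu_s$ is purely atomic. Moreover, $\kappa(\mu)=0$ if and only if $\mu_s=0$.*

**Proof.** Smooth compactly supported densities are normal. Thus $e\mu_a\in\mathcal F$ for all $e$, which gives the first assertion. Testing (1) with $tu((\cdot-\xi)/t)$ and letting $t\downarrow0$ shows that normal measures have no atoms. This gives the third.

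For the second we quote [7, Corollary 1.12]. Let $\nu_1,\dots,\nu_n$ be normal, and let $\mu'$ be a positive Radon measure with $\mu'\ll|\nu_i|$ for all $i$. If the vectors $d\nu_i/d|\nu_i|$ span $\mathbb R^n$ $\mu'$-a.e., then $\mu'$ is absolutely continuous.

Put $D=\{E=\mathbb R^n\}$, and let $(e_i)$ be the standard basis. Choose normal measures $\nu_i^j\to e_i1_D\mu$ as $j\to\infty$. Let $D_j\subset D$ be the set where the $n$ vectors $d\nu_i^j/d\mu$ are independent. Then $\mu(D\setminus D_j)\to0$, and the quoted result applies to $\mu|_{D_j}$. Hence $\mu_s(D)=0$. The consequences follow from (2). ∎

For instance, let $\mu$ be uniform on a circle in the plane. The unit tangent field times $\mu$ is normal, so $E$ is the tangent line and $\kappa(\mu)=2/\pi$.

**Lemma 3.** *Let $\varepsilon>0$.*

*i) There is $c_\varepsilon$ such that, for all $u\in C_b^1$ and $|e|=1$,*
$$\Big|\int\partial_eu\,d\mu\Big|\le\int|\nabla u(\xi)|\,m(\xi,e)\,\mu(d\xi)+\varepsilon\|\nabla u\|+c_\varepsilon\|u\|.$$

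*ii) For each $|e|=1$ there is $u\in C_c^1$ with $\|u\|\le\varepsilon$, $\|\nabla u\|\le1$ and*
$$\int\partial_eu\,d\mu\ge\int m(\xi,e)\,\mu(d\xi)-\varepsilon.$$

**Proof.** i) Let $\Pi(\xi)$ be the orthogonal projection onto $E(\xi)$. Choose normal $\nu_i$ with $\|\nu_i-(\Pi e_i)\mu\|\le\varepsilon/n$, and let $\sigma_i$ be as in (1). Put $\nu=\sum_i(e\cdot e_i)\nu_i$. Integrate $\nabla u$ against
$$e\mu=(e-\Pi e)\mu+\big((\Pi e)\mu-\nu\big)+\nu .$$
The three terms give the three bounds, with $c_\varepsilon=\sum_i\|\sigma_i\|$.

ii) Let $M$ be the norm of the functional $u\mapsto\int\partial_eu\,d\mu$ on $C_c^1$, where $u$ has norm $\max\{\|u\|/\varepsilon,\|\nabla u\|\}$. The Hahn–Banach and Riesz theorems give measures $\sigma,\omega$ with $\varepsilon\|\sigma\|+\|\omega\|=M$ and
$$\int\partial_eu\,d\mu=\int u\,d\sigma+\int\nabla u\cdot d\omega .$$
Thus $\nu=e\mu-\omega$ is normal. By Lemma 1,
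$$M\ge\|e\mu-\nu\|\ge\int\Big|e-\frac{d\nu}{d\mu}\Big|\,d\mu\ge\int m(\xi,e)\,\mu(d\xi).\qquad∎$$

## 3 Lipschitz regularity of the value function

We first extend Lemma 3 i) to functions that satisfy only a one-sided weighted bound on a subset. The tool is McShane's extension [13].

**Lemma 4.** *Let $Y\subset X$ be compact and let $\psi:\mathbb R^n\to[1,\bar\psi]$ be $\Lambda$-Lipschitz. Let $v$ be continuous on $X$ with $\|v\|\le\alpha$, and suppose that for some $L>0$*
$$v(x)-v(x')\le L\psi(x)|x-x'|\qquad(x\in Y,\ x'\in X).$$
*Let $y'=y+he$, with $h\ge0$, $|e|=1$, $y+\Xi\subset Y$ and $y'+\Xi\subset X$. Then for every $\varepsilon>0$,*
$$\int[v(y+\xi)-v(y'+\xi)]\,d\mu\le h\Big\{L\!\int\psi(y+\xi)m(\xi,e)\,d\mu+L(\Lambda h+\varepsilon\bar\psi)+\alpha(2\Lambda+c_\varepsilon)\Big\}.$$

**Proof.** For $p\in\mathbb R^n$ put
$$\tilde v(p)=\max\Big\{-\alpha,\ \max_{x\in Y}\,[v(x)-L\psi(x)|x-p|]\Big\}.$$
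This function is $L\bar\psi$-Lipschitz and bounded by $\alpha$. It satisfies $\tilde v\le v$ on $X$ and $\tilde v=v$ on $Y$. It therefore suffices to prove the estimate for $\tilde v$.

If $\tilde v(p)>\tilde v(p')$, the maximum defining $\tilde v(p)$ is attained at some $x\in Y$ with $|x-p|\le2\alpha/L$. Hence
$$\tilde v(p)-\tilde v(p')\le L\psi(x)|p-p'|\le(L\psi(p)+2\alpha\Lambda)|p-p'|.$$
So $|\nabla\tilde v|\le L\psi+2\alpha\Lambda$ Lebesgue-a.e. The mollification $u_t$ of $\tilde v$ at scale $t$ satisfies
$$|\nabla u_t|\le L\psi+2\alpha\Lambda+L\Lambda t,\qquad\|\nabla u_t\|\le L\bar\psi,\qquad\|u_t\|\le\alpha .$$
Apply Lemma 3 i) to $u_t(y+re+\cdot)$ for $0\le r\le h$, using $m\le1$ and $\psi(y+re+\xi)\le\psi(y+\xi)+\Lambda h$. Integrate in $r$ and let $t\downarrow0$. ∎

### 3.1 Plans that need not become interior

For $(s,y)\in\Omega$ with $s=(x,z)$, define the local Lipschitz modulus of the constraint by
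$$k(s,y)=\lim_{r\downarrow0}\ \sup\frac{\operatorname{dist}(y_1,\Gamma(x_2,z_1))}{|x_1-x_2|}.$$
The supremum is over $((x_1,z_1),y_1)\in\Omega$ within distance $r$ of $(s,y)$, and over $x_2\in X\setminus\{x_1\}$ within distance $r$ of $x$. An empty supremum is $0$. The function $k$ is upper semicontinuous (u.s.c.), and $0\le k\le K$.

Call $(s,y)$ *free* if, for some $r>0$, the set $\Gamma(s')\cap U(y,r)$ is the same for all $s'\in S$ with $|s'-s|<r$. The free pairs form an open subset of $\Omega$, on which $k=0$. A choice on a part of the boundary that does not move with the state is free too.

A compact set $Y\subset X$ is *trapping* if
$$y+\Xi\subset\operatorname{int}_XY\quad\text{whenever } s\in Y\times Z,\ y\in G(s)\text{ and }(s,y)\text{ is not free}.$$
Free choices may leave $Y$. If $X$ is compact, $X$ itself is trapping.

For bounded u.s.c. $\varphi\ge0$ on $S$, put
$$I\varphi(y,z)=\max_{|e|=1}\iint\varphi(y+\xi,\theta)\,m(\xi,e)\,\mu(d\xi)\,Q(z,d\theta),$$
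$$\mathcal L\varphi(s)=\beta\max_{y\in G(s)}k(s,y)\,I\varphi(y,z).\tag{3}$$
If $\varphi$ is continuous, the double integral is continuous in $(y,z,e)$. By decreasing approximation it is u.s.c. in general, and therefore so is $\mathcal L\varphi$.

The operator $\mathcal L$ is monotone and positively homogeneous. If $Y$ is trapping, the values of $\mathcal L\varphi$ on $Y\times Z$ depend only on those of $\varphi$ there.

Our hypothesis is:

**(H)** For each $s\in Y\times Z$ there is $j\ge1$ with $\mathcal L^j1(s)<1$.

**Lemma 5.** *Let $Y$ be trapping and satisfy (H). There are $\rho<1$ and a bounded Lipschitz function $\psi\ge1$ on $\mathbb R^n\times Z$ such that $\mathcal L\psi\le\rho\psi$ on $C=Y\times Z$.*

**Proof.** For $i\ge1$ and $s\in\mathbb R^n\times Z$, define
$$\mathcal L_i\varphi(s)=\max_{s'\in C}2^{-i|s-s'|}\mathcal L\varphi(s')+\frac1i\max_C\varphi .$$
These operators depend only on $\varphi|_C$. They are monotone and positively homogeneous, and they produce bounded Lipschitz functions. Since $\mathcal L\varphi$ is u.s.c., $\mathcal L_i\varphi\downarrow\mathcal L\varphi$ on $C$.

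Suppose that bounded nonnegative u.s.c. functions $\varphi_i$ decrease to $\varphi$ on $C$. For each $l$,
$$\mathcal L\varphi\le\lim_i\mathcal L_i\varphi_i\le\lim_i\mathcal L_i\varphi_l=\mathcal L\varphi_l\quad\text{on }C.$$
Also $\mathcal L\varphi_l\downarrow\mathcal L\varphi$, because a maximum over a compact set commutes with decreasing limits of u.s.c. functions. Thus $\mathcal L_i\varphi_i\downarrow\mathcal L\varphi$. By induction on $j$, $\mathcal L_i^j1\downarrow\mathcal L^j1$ on $C$.

By (H), the open sets $\{\mathcal L_i^j1<1\}$ cover $C$, and they increase with $i$. Compactness gives $i$, $J$ and $\rho\in(0,1)$ with
$$\min_{1\le j\le J}\mathcal L_i^j1\le\rho^J\quad\text{on }C.$$
Put $a_j=\rho^{-j}\mathcal L_i^j1$ and $\psi=\min_{0\le j<J}a_j$. On $C$ we have $\min_{1\le j\le J}a_j\le1=a_0$, and therefore
$$\mathcal L\psi\le\mathcal L_i\psi\le\rho\min_{1\le j\le J}a_j\le\rho\psi .$$
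Since $\mathcal L_i^j1\ge i^{-j}$, a constant multiple of $\psi$ is at least $1$. ∎

We can now state the main result.

**Theorem 6.** *Let Assumptions I–III hold, and let $Y$ be a trapping set satisfying (H). Let $w$ be bounded and Lipschitz on $S$, and put $v_j=T^jw$.*

*i) The functions $V(\cdot,z)$ and $v_j(\cdot,z)$ are Lipschitz on $Y$, with a constant independent of $z\in Z$ and $j\ge0$.*

*ii) If $Q(z,\cdot)$ does not depend on $z$, then $V$ and the $v_j$ are Lipschitz on $Y\times Z$ with a common constant.*

*iii) Let $\beta\lambda<1$, and let $Y_1\subset Y$ be compact with $G(Y_1\times Z)+\Xi\subset Y_1$. Then $V$ is Lipschitz on $Y_1\times Z$. If $G(Y_1\times Z)+\Xi\subset\operatorname{int}_XY_1$, the $v_j$ are Lipschitz there with a common constant.*

**Proof.** Put $C=Y\times Z$ and $\alpha=\max\{\|w\|,\|R\|/(1-\beta)\}$. This number bounds $V$ and all $v_j$. Take $\psi$ and $\rho$ from Lemma 5, put $\bar\psi=\|\psi\|$ and $\Lambda=\operatorname{Lip}(\psi)$, and fix $\rho'\in(\rho,1)$.

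*Step 1: a uniform alternative.* We claim that there are $r>0$ and a neighbourhood $N$ in $\Omega_C$ of the graph of $G|_C$, such that every $(s,y)\in N$, $s=(x,z)$, satisfies one of the following.

* **(a)** $y\in\Gamma(s')$ for all $s'\in S$ with $|s'-s|\le r$.
* **(b)** $y+\Xi\subset Y$, and there is $\bar k\in[0,K]$ such that
$$\beta\bar k\,I\psi(y,z)\le\rho'\psi(s),\qquad\operatorname{dist}(y,\Gamma(x',z))\le\bar k|x-x'|\quad(x'\in X,\ |x'-x|\le r).$$

Near a free point of the graph, (a) holds for some $r$.

At a point $(s_0,y_0)$ of the graph that is not free, Lemma 5 allows us to choose $\bar k>k(s_0,y_0)$ with $\beta\bar k\,I\psi(y_0,z_0)<\rho'\psi(s_0)$. The functions $I\psi$ and $\psi$ are continuous, and $y_0+\Xi$ is a compact subset of $\operatorname{int}_XY$. By the definition of $k$, (b) holds near $(s_0,y_0)$ for some $r$, with $\min\{\bar k,K\}$ in place of $\bar k$.

A finite subcover proves the claim. By (S), there is $j_0$ such that $N$ contains the graph of $G_{v_j}|_C$ for all $j\ge j_0$.

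*Step 2: proof of i).* Decrease $r$ and choose $\varepsilon>0$ so that
$$\beta K(\Lambda Kr+\varepsilon\bar\psi)\le\tfrac12(1-\rho').$$
Choose $L>0$ larger than $2\alpha/r$ and than $\operatorname{Lip}(v_j)$ for all $j\le j_0$, and such that
$$K_R(1+K)+\beta K\alpha(2\Lambda+c_\varepsilon)\le\tfrac12(1-\rho')L .$$
We prove by induction that
$$v_j(x,z)-v_j(x',z)\le L\psi(x,z)|x-x'|\qquad(x\in Y,\ x'\in X,\ z\in Z).\tag{4}$$
This is clear for $j\le j_0$. Assume it for some $j\ge j_0$, and put $s=(x,z)$ and $d=|x-x'|$. If $d>r$, the inequality for $j+1$ follows from $L\ge2\alpha/r$.

Let $d\le r$ and $y\in G_{v_j}(s)$. In case (a), $y$ is feasible at $(x',z)$, so
$$v_{j+1}(x,z)-v_{j+1}(x',z)\le K_Rd\le Ld .$$
In case (b), take $y'\in\Gamma(x',z)$ with $|y-y'|\le\bar kd\le Kr$. Apply Lemma 4 to $v_j(\cdot,\theta)$ and $\psi(\cdot,\theta)$, and integrate against $Q(z,d\theta)$. This gives
$$\begin{aligned}v_{j+1}(x,z)-v_{j+1}(x',z)&\le K_R(1+K)d+\beta\bar kd\,\big\{L\,I\psi(y,z)+L(\Lambda Kr+\varepsilon\bar\psi)+\alpha(2\Lambda+c_\varepsilon)\big\}\\&\le Ld\,\big(\rho'\psi(s)+1-\rho'\big)\\&\le L\psi(s)\,d .\end{aligned}$$
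So (4) holds for all $j$. Put $L_1=L\bar\psi$. For $v=v_j$, and in the limit for $v=V$,
$$v(x,z)-v(x',z)\le L_1|x-x'|\qquad(x\in Y,\ x'\in X,\ z\in Z).\tag{5}$$
This proves i).

*Step 3: proof of ii).* Here $Pv(y,z)$ does not depend on $z$. Let $j\ge j_0$, $x\in Y$, $d=|z-z'|\le r$ and $y\in G_{v_j}(x,z)$.

In case (a), $v_{j+1}(x,z)-v_{j+1}(x,z')\le K_Rd$. In case (b), take $y'\in\Gamma(x,z')$ with $|y-y'|\le K'd$. Since $y+\Xi\subset Y$, (5) bounds the same difference by $[K_R(1+K')+\beta L_1K']d$.

For $d>r$ the bound $2\alpha d/r$ holds, and the finitely many remaining iterates are Lipschitz. Together with i), this proves ii).

*Step 4: proof of iii).* Take $L_2$ with
$$(1-\beta\lambda)L_2\ge K_R(1+K')+\beta L_1K'+\beta c\alpha .$$
For $v=V$ or $v=v_j$, put
$$M(v)=\max\{v(x,z)-v(x,z')-L_2|z-z'|:\ x\in Y_1,\ z,z'\in Z\}\ge0 .$$
We claim that $M(Tv)\le\beta M(v)$ whenever $G_v(Y_1\times Z)+\Xi\subset Y_1$.

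Let $x\in Y_1$, $y\in G_v(x,z)$ and $d=|z-z'|$. Define
$$u(\theta)=\int v(y+\xi,\theta)\,d\mu,\qquad\tilde u(\theta)=\max_{\theta'\in Z}[u(\theta')-L_2|\theta-\theta'|].$$
Then $\tilde u$ is $L_2$-Lipschitz, $\|\tilde u\|\le\alpha$, and $u\le\tilde u\le u+M(v)$. Assumption III gives
$$Pv(y,z)-Pv(y,z')\le(\lambda L_2+c\alpha)d+M(v).$$
Take $y'\in\Gamma(x,z')$ with $|y-y'|\le K'd$. By (5), $Pv(y,z')-Pv(y',z')\le L_1K'd$. Adding these estimates and the change in $R$, we obtain
$$Tv(x,z)-Tv(x,z')\le L_2d+\beta M(v),$$
which is the claim.

For $v=V$ the claim gives $M(V)=0$. Under the strict inclusion, (S) shows that the claim applies to $v_j$ for all $j\ge j_1$, for some $j_1$. Increase $L_2$ so that $M(v_j)=0$ for $j\le j_1$. Then $M(v_j)=0$ for all $j$. Together with i), this proves iii). ∎

To compare with [12], take $\mu=\delta_0$ and let $\Gamma$ be *topologically continuous*, meaning that $\partial\Gamma$ is also continuous in the Hausdorff metric. Interiors and boundaries of $\Gamma(s)$ are taken in $\mathbb R^n$, or in $X$ if $X$ is convex. Put
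$$O_0=\{x:G(x,z)\subset\operatorname{int}\Gamma(x,z)\text{ for all }z\},\qquad O_l=\{x:G(x,z)\subset O_{l-1}\text{ for all }z\},$$
and $O_\omega=\bigcup_lO_l$. These sets are open in $X$ [12, Section 3.1].

**Corollary 7.** *In this setting, every compact subset of $O_\omega$ lies in $\operatorname{int}_XY$ for a trapping set $Y$ such that $\mathcal L^j1=0$ on $Y\times Z$ for some $j$. Hence Theorem 6 applies to it.*

**Proof.** Interior choices are free. Indeed, if $y\in\operatorname{int}\Gamma(s)$, a small ball about $y$ meets $\Gamma(s')$ and misses $\partial\Gamma(s')$ for all $s'$ near $s$. Being connected, the ball lies in $\Gamma(s')$.

Call $Y$ *good* if it is trapping and some $\mathcal L^j1$ vanishes on $Y\times Z$. Since $\mathcal L^{j+1}1\le\beta K\mathcal L^j1$, finite unions of good sets are good. It therefore suffices to show that each $x\in O_l$ is interior to a good set. Let $F\subset O_l$ be a compact neighbourhood of $x$.

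If $l=0$, then $F$ is good. If $l\ge1$, the compact set $G(F\times Z)\subset O_{l-1}$ lies, by induction, in the interior of a good set $Y'$. Then $F\cup Y'$ is good. ∎

The invariance in Theorem 6 iii) is Assumption VII of [12], which is imposed there only for the numerical analysis. We do not track the explicit constants of [12].

### 3.2 The exact threshold

Let $B\subset S$ be the set of states at which some optimal choice is not free. It is closed, by upper hemicontinuity of $G$.

Fix $\beta$, $\mu$, $K>0$ and $q\in(0,1]$. Let $\mathcal P(\beta,K,q,\mu)$ be the class of problems satisfying I–III with these $\beta$, $K$ and $\mu$, for which $X$ is compact, $\beta\lambda<1$, and
$$Q\big(z,\{\theta:(x,\theta)\in B\}\big)\le q\qquad\text{for all }(x,z)\in S.\tag{6}$$
For $q=1$, condition (6) is empty.

**Theorem 8.** *The value function is Lipschitz on $S$ for every problem in $\mathcal P(\beta,K,q,\mu)$ if and only if*
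$$\beta Kq\,\kappa(\mu)<1 .$$

**Proof.** Write $\kappa=\kappa(\mu)$.

*Sufficiency.* By (3) and (6),
$$\mathcal L1\le\beta K\kappa\,1_B,\qquad\mathcal L1_B\le\beta Kq\kappa\,1_B .$$
Thus $\mathcal L^j1\to0$. Apply Theorem 6 iii) with $Y_1=Y=X$.

*Necessity.* Suppose $\beta Kq\kappa\ge1$, and let $e$ attain the maximum in (2). Let $X$ be a closed ball containing $\Xi+\{y:|y|\le K\}$. Fix $b\in(1,1/\beta)$ and put
$$Z=[0,1],\qquad z_j=b^{-j},\qquad Q(z,\cdot)=q\,\delta_{\min\{bz,1\}}+(1-q)\,\delta_1 .$$
Assumption III holds with $\lambda=b$ and $c=0$.

Let $u_0=u_1=0$. For $j\ge2$ we shall choose $u_j\in C_c^1$ with $\|\nabla u_j\|\le1$ and $\|u_j\|\le z_j$. Define $u(x,z_j)=u_j(x)$ and $u(x,0)=0$, and interpolate linearly in $z$ on each $[z_{j+1},z_j]$. Then $u$ is $1$-Lipschitz in $x$ and $\frac{b+1}{b-1}$-Lipschitz in $z$. Set
$$\Gamma(x,z)=\{Ku(x,z)e\},\qquad R(s,y)=y\cdot e .$$
Since $\Gamma=\{0\}$ for $z\ge z_1$, no state $(x,1)$ belongs to $B$, and (6) holds. So the problem is in the class.

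We have $V(x,1)=0$. For $j\ge1$, the Bellman equation gives $V(x,z_j)=g_j(Ku_j(x))$, where
$$g_1(t)=t,\qquad g_{j+1}(t)=t+\beta q\int g_j\big(Ku_j(te+\xi)\big)\,\mu(d\xi).$$
Each $g_j$ is $C^1$ and depends only on $u_1,\dots,u_{j-1}$. Put $a_j=g_j'(0)$. Then $a_2=1$ and
$$a_{j+1}=1+\beta Kq\int g_j'(Ku_j(\xi))\,\partial_eu_j(\xi)\,\mu(d\xi).$$

Suppose $u_1,\dots,u_{j-1}$ have been chosen and $a_j\ge1$. Take $u_j$ from Lemma 3 ii) with $\varepsilon\le z_j$. The last integral is then at least
$$a_j(\kappa-\varepsilon)-\sup_{|t|\le K\varepsilon}|g_j'(t)-a_j| .$$
For $\varepsilon$ small enough we therefore have
$$a_{j+1}\ge\tfrac12+\beta Kq\kappa\,a_j\ge a_j+\tfrac12 .$$
Hence $a_j\to\infty$.

On the other hand, $g_{j+1}(t)=t+\beta q\int V(te+\xi,z_j)\,d\mu$ for $|t|\le K$. If $V$ were $L$-Lipschitz, we would have $a_{j+1}\le1+\beta qL$ for all $j$, a contradiction. ∎

Taking $q=1$ and using Lemma 2 gives the following.

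**Corollary 9.** *Fix $\beta$ and a compactly supported law $\mu$. Consider all problems satisfying I–III with $X$ compact and $\beta\lambda<1$, the constant $K$ being arbitrary. All of them have Lipschitz value functions if and only if $\mu$ is absolutely continuous.*

## 4 Numerical analysis

The linear rate of [12, Theorem 9] extends to these problems by the classical argument of Bertsekas [4].

Let $X$ be compact. Take a finite set $N_\delta\subset S$ and a Borel map $\pi:S\to N_\delta$ with $|\pi(s)-s|\le\delta$. For $s\in N_\delta$, let $\Gamma_\delta(s)\subset\Gamma(s)$ be a finite $\delta$-net. The operator
$$T_\delta v(s)=\max_{y\in\Gamma_\delta(s)}\{R(s,y)+\beta P(v\circ\pi)(y,z)\}$$
is a $\beta$-contraction on functions on $N_\delta$. Let $V_\delta$ be its fixed point.

**Corollary 10.** *If $X$ is compact, $\beta\lambda<1$ and (H) holds with $Y=X$, then $L=\operatorname{Lip}(V)$ is finite and*
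$$\max_{N_\delta}|V-V_\delta|\le\frac{K_R+2\beta L}{1-\beta}\,\delta .$$

**Proof.** Theorem 6 iii) gives $L<\infty$. Replacing $\Gamma$ by $\Gamma_\delta$ changes the maximum in $TV$ by at most $(K_R+\beta L)\delta$. Replacing $V$ by $V\circ\pi$ changes it by at most $\beta L\delta$. Thus $|T_\delta V-V|\le(K_R+2\beta L)\delta$ on $N_\delta$, and the contraction property gives the bound. ∎

## 5 Examples

**Example 11 (Interiority after an unbounded time).** Let $X=[0,2]$, $Z=\{0,1\}$, $\mu=\delta_0$ and $K\ge1$. The shocks are i.i.d. and equal $1$ with probability $q\in(0,1)$. Put
$$\Gamma(x,0)=[0,2],\qquad\Gamma(x,1)=[0,\min\{Kx,1\}],\qquad R(s,y)=-|y-1| .$$
When $z=0$, the optimal choice is the interior point $1$. When $z=1$, it is the upper endpoint. Hence $O_\omega=\emptyset$, and [12] gives no information.

Condition (6) holds, so Theorem 8 shows that $V$ is Lipschitz if $\beta Kq<1$. This is exact for the present problem. Indeed,
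$$V(x,1)-V(0,1)=\sum_{t\ge0}(\beta q)^t\min\{K^{t+1}x,1\},$$
whose slope at $0$ is $K\sum_t(\beta Kq)^t$.

**Example 12 (A renewable resource).** From a stock $x\in[0,1]$ the owner leaves $y\in[0,x]$ and earns $R_0(x-y)$. The next stock is $\theta f(y)$. Assume the following.

* $R_0$ is continuous on $[0,1]$ and $C^1$ on $(0,1]$, with $|hR_0'(h)|\le K_0$.
* $f:[0,1]\to[0,1]$ is continuous and vanishes only at $0$, and $\log f(y)$ is $K$-Lipschitz in $\log y$.
* The shocks $\theta$ are i.i.d. in a compact subset of $(0,1]$, and their law has singular mass $p$.

If $\beta Kp<1$, then $|V(x)-V(x')|\le L|\log x-\log x'|$ on $(0,1]$ for some $L$.

To prove this, let $\mu$ be the law of $\log\theta$, so that $\kappa(\mu)=p$. Suppose $v$ is continuous, bounded by $\alpha=\|R_0\|/(1-\beta)$, and $\ell$-Lipschitz in $\log x$. Extend it by a constant for $x>1$. By Lemma 3 i) and mollification, the function $t\mapsto\int v(\exp(t+\xi))\,d\mu$ has Lipschitz constant at most $(p+\varepsilon)\ell+c_\varepsilon\alpha$.

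Compare an optimal $y$ at $x$ with the choice $yx'/x$ at $x'$. This shows that $Tv$ has constant at most
$$K_0+\beta K\big((p+\varepsilon)\ell+c_\varepsilon\alpha\big)$$
in $\log x$. Choose $\varepsilon$ with $\beta K(p+\varepsilon)<1$ and iterate from $v=0$.

This covers the herring model of [12, Example 11], whose shock has an unbounded density and whose return $6.94h-2.544h^{0.709}$ is not Lipschitz at $0$. For any shock density and any $\beta$, it also covers the depensatory law $f(y)=y^2/(a+y^2)$, $a>0$, for which $K=2$.

**Example 13 (Joint regularity needs an additional hypothesis).** Let $X=\mathbb R$, $Z=[0,1]$, $\mu=\delta_0$, $Q(z,\cdot)=\delta_z$ and $K>1/\beta$. Put $R(s,y)=-|y|$ and $\Gamma(x,z)=[a(x,z),2]$, where
$$a(x,z)=\min\{1,K|x|+z\}-\min\{2,(|x|-2)^+\}.$$
Assumptions I–VI of [12] hold with $K_Q=1$; the nonemptiness of $O_0$ is checked below.

For $|x|\le2$ it is optimal to choose the lower endpoint forever. So $V(x,z)$ is nonincreasing in $|x|$ there, $V(0,0)=0$, and
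$$V(0,z)\le-\beta^t\min\{1,K^tz\}\qquad(t\ge0).$$
For $|x|\ge4$ we have $\Gamma(x,z)=[-1,2]$, and the only optimal choice is the interior point $0$. Thus $[4,5]\subset O_0$, and $V(x,z)=\beta V(0,z)$ for $x\in[4,5]$. At $z=K^{-t}$,
$$\frac{|V(x,z)-V(x,0)|}{z}\ge\beta(\beta K)^t\longrightarrow\infty .$$
So $V$ is not Lipschitz on $[4,5]\times Z$. An interior choice erases a displacement of $x$, but a displacement of a persistent shock can act on later constraints.

## 6 Concluding remarks

Discounting, the expansion of the constraints, the probability that they bind, and the singularity of the noise combine in the single number $\beta Kq\,\kappa(\mu)$. Condition (H) is the state-dependent form of the requirement that this number be less than one.

The necessity in Theorem 8 concerns the class of problems. An individual problem may violate (H) and still have a Lipschitz value function, for example if its return is constant. Our counterexample uses a single-valued constraint and a Markov shock that acts as a clock. We have not determined whether the same threshold is necessary, for every $\mu$, among compact problems with i.i.d. shocks.

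## References

[1] G. Alberti, A. Marchese, On the differentiability of Lipschitz functions with respect to measures in the Euclidean space, Geom. Funct. Anal. 26 (2016) 1–66.

[2] A. Arroyo-Rabasa, A. Aussedat, G. Bouchitté, The Monge–Kantorovich tangent bundle to a measure, arXiv:2609.29401, 2026.

[3] D. Belomestny, When does noise make optimal planning easier?, arXiv:2612.32437, 2026.

[4] D.P. Bertsekas, Convergence of discretization procedures in dynamic programming, IEEE Trans. Automat. Control 20 (1975) 415–419.

[5] L. Blume, D. Easley, M. O'Hara, Characterization of optimal plans for stochastic dynamic programs, J. Econ. Theory 28 (1982) 221–234.

[6] G. Bouchitté, T. Champion, C. Jimenez, Completion of the space of measures in the Kantorovich norm, Riv. Mat. Univ. Parma (7) 4* (2005) 127–139.

[7] G. De Philippis, F. Rindler, On the structure of $\mathscr A$-free measures and applications, Ann. of Math. 184 (2016) 1017–1039.

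[8] W. Doeblin, R. Fortet, Sur des chaînes à liaisons complètes, Bull. Soc. Math. France 65 (1937) 132–148.

[9] H. Harder, S. Peitz, On the continuity and smoothness of the value function in reinforcement learning and optimal control, arXiv:2403.14432, 2024.

[10] K. Hinderer, Lipschitz continuity of value functions in Markovian decision processes, Math. Methods Oper. Res. 62 (2005) 3–22.

[11] J.M. Maroto, M. Moran, Lipschitz continuous dynamic programming with discount, Nonlinear Anal. 62 (2005) 877–894.

[12] J.M. Maroto, M. Moran, Lipschitz continuous dynamic programming with discount II, Nonlinear Anal. 67 (2007) 1999–2011. Statements and numbering refer to the version of March 27, 2006.

[13] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[14] J.P. Rincón-Zapatero, M.S. Santos, Differentiability of the value function without interiority assumptions, J. Econ. Theory 144 (2009) 1948–1964.

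[15] N.L. Stokey, R.E. Lucas, E.C. Prescott, Recursive Methods in Economic Dynamics, Harvard University Press, Cambridge, 1989.

[16] S. Wang, J. Blanchet, Lipschitz regularity in Wasserstein robust stochastic optimal control, arXiv:2606.28633, 2026.
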